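# A Short Proof of the Single Sample Revenue Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dhangwatnotai, Roughgarden, and Yan proved that their Single Sample mechanism earns at least a $\frac14\cdot\frac{\kappa-1}{\kappa}$ fraction of the expected optimal welfare in every downward-closed environment with monotone hazard rate valuations and at least $\kappa$ bidders per attribute. We give a simpler, self-contained proof with the same tight constant.

The proof conditions on a sale and bounds the *sum* and the *difference* of the buyer's valuation and its price. Symmetry makes the sum large, the hazard rate condition makes the difference small, and subtracting bounds the price. The argument needs only that a buyer's expected utility, given a sale, is at most its mean valuation. It therefore also proves the theorem for a strictly larger class of distributions.

**Categories and Subject Descriptors:** F.0 [Theory of Computation]: General

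**General Terms:** Economics, Theory

**Keywords:** Prior-Independent Auctions, Random Reserve Prices, Hazard Rates

## 1. INTRODUCTION

### Revenue Without a Prior.

A seller who does not know the valuation distributions can use one participant's bid as a reserve price for similar participants. Dhangwatnotai, Roughgarden, and Yan [4] showed that adding such reserves to the VCG mechanism turns a constant fraction of the optimal welfare into revenue, under any downward-closed feasibility constraint.

The difficulty in their theorem lies in a question about one bidder. The bidder has a valuation $X$, the reserve $Y$ is an independent copy of $X$, and competition imposes a threshold $t$. Why does the price $\max\{t,Y\}$ collect a quarter of the welfare $\mathbf E[X\cdot\mathbf 1_{X\ge t}]$?

The simplest complete answer that we know of in the literature is the original one [4, Lemma 3.14]. It splits the revenue according to whether $Y$ exceeds $t$, and expresses both revenue and welfare as integrals involving the cumulative hazard rate $H$. It then applies the convexity bound $H(2v)\ge 2H(v)$, changes variables, and moves a limit of integration from $2t$ back to $t$.

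### Our Approach.

We never compute the revenue or the welfare. Instead we raise the benchmark to one that is symmetric in the bidder and the sample.

> *Count the bidder's valuation whenever either the bidder or its sample clears the threshold.*

This stronger guarantee is easier to prove, because the argument for $t=0$ then works for every $t$.

### Our Results.

We reprove the main theorem of [4] (Theorem 3.8 there, Theorem 3.2 here) at full strength, without invoking any outside result. The new part is the proof of the single-bidder bound, Lemma 3.3. The short reduction to one bidder is that of [4], and we include it in full.

The hazard rate enters only through the textbook Lemma 2.1. As a result, the theorem extends with the same constant to all distributions that are *new better than used in expectation* (NBUE), including ones with atoms (Theorem 4.1). The inequality $H(2v)\ge 2H(v)$ behind the original proof can fail for such distributions.

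### The Main Ideas.

Let $B$ be the event that $X$ or $Y$ clears the threshold, and let $\nu=\mathbf E[X\mid B]$. A sale occurs on half of $B$. Given a sale, valuation plus price averages at least $2\nu$, and valuation minus price averages at most $\nu$. So the price averages at least $\nu/2$. The two halves multiply to $\frac14$.

### Further Related Work.

Exchanging a bidder with its sample is a familiar device. It is used in [4], and it links sample pricing to the Bulow-Klemperer theorem [2].

The event $B$ appears in the analysis of VCG with duplicate bidders by Hartline and Roughgarden [6, Lemma 4.1], who compare the larger of two valuations with its virtual valuation. Cole and Rao [3] generalize that lemma through a single-crossing comparison with an extremal distribution. Feng and Jin [5] extend the guarantee for duplicates to quasi-m.h.r. distributions. Kleinberg and Yuan [8] handle VCG thresholds, for monopoly reserves, with a correlation inequality; our observation that $\nu\ge\mathbf E[X]$ is an elementary step of the same kind.

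Kleer, van Leeuwaarden, and Noordenbos [7] recently found the optimal revenue-to-welfare ratio for posted pricing from any number of samples of an m.h.r. distribution. They treat one buyer with no threshold, using convexity of $H$ and integration by parts.

The NBUE class and Lemma 2.1 come from reliability theory [1, 9]. So does the bound $\mathbf E[\min\{X,Y\}]\ge\frac12\mathbf E[X]$ for that class, which amounts to the case $t=0$. Our contribution is the argument that handles all thresholds at once.

## 2. PRELIMINARIES

We use the model of [4].

### Environments.

There is a finite set $E$ of bidders and a family $\mathcal I$ of *feasible* sets of winners, closed under taking subsets. Bidder $i$ has a public *attribute* $a_i$ and a private *valuation* $v_i\ge0$. The valuations are independent, and $v_i$ has distribution $F_{a_i}$. Write $v(S)=\sum_{i\in S}v_i$. The optimal welfare available from a set $N\subseteq E$ is

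$$\mathrm{OPT}(N)=\max\{v(S): S\in\mathcal I,\ S\subseteq N\}.$$

### Truthful Mechanisms.

On a set $N$ of bidders, the *VCG mechanism* selects a set attaining $\mathrm{OPT}(N)$, breaking ties by a fixed rule. A bidder in no feasible set contributes neither welfare nor revenue. Every other $i\in N$ has a *threshold*

$$t_i=\mathrm{OPT}(N\setminus\{i\})-\max\{v(S\setminus\{i\}): S\in\mathcal I,\ i\in S\subseteq N\}\ \ge\ 0 .$$

Comparing the best sets with and without $i$ shows that $i$ is selected if $v_i>t_i$ and rejected if $v_i<t_i$. A selected bidder pays $t_i$. The threshold depends only on the valuations of $N\setminus\{i\}$.

### Valuation Distributions.

Let $F$ have a density $f$ supported on an interval in $[0,\infty)$, and put $\bar F=1-F$. We call $F$ *m.h.r.* if its hazard rate $h=f/\bar F$ is nondecreasing on that interval. Since $h=0$ to the left of the interval, $h$ is then nondecreasing wherever $\bar F>0$. We need one standard consequence.

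**Lemma 2.1 (Utility Given a Sale)** *An m.h.r. valuation $X$ has a finite mean $\mu$. If $p\ge0$ is a random price, independent of $X$, with $\mathbf{Pr}[X\ge p]>0$, then*

$$\mathbf E[X-p\mid X\ge p]\le\mu .$$

PROOF. We have $\bar F(x)=\exp(-\int_0^x h)$, and the integral of $h$ over $[r,r+z]$ is at least its integral over $[0,z]$. So $\bar F(r+z)\le\bar F(r)\bar F(z)$ for all $r,z\ge0$ (trivially, if the left-hand side is zero). In particular the tail decays geometrically, and $\mu<\infty$. Integrating over $z\ge 0$ gives

$$\mathbf E[(X-r)^+]\le\mu\cdot\mathbf{Pr}[X>r]\qquad\text{for every } r\ge0. \tag{1}$$

Set $r=p$, average over $p$, and divide by $\mathbf{Pr}[X\ge p]$. □

## 3. THE REVENUE GUARANTEE

Section 3.1 recalls the mechanism. Section 3.2 illustrates the argument when there is no competition. Section 3.3 gives the full proof and does not depend on Section 3.2.

### 3.1 The Single Sample Mechanism

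**Definition 3.1 (Single Sample [4])**

1. Among the bidders of each attribute, choose one uniformly at random as the *reserve bidder*. Let $N$ be the set of all remaining bidders.
2. Let $P$ be the set selected by the VCG mechanism on $N$.
3. A bidder $i\in P$ whose attribute has reserve bidder $j$ wins if $v_i\ge v_j$, and then pays $\max\{t_i,v_j\}$. Nobody else wins or pays.

The winners form a subset of $P$, so the outcome is feasible. The mechanism is truthful because reserve bidders never win and each other bidder faces a price that its own bid does not affect.

### 3.2 Warm-Up: Digital Goods

When every set is feasible, all thresholds are zero. A bidder with valuation $X$ then faces an i.i.d. price $Y$ and buys with probability $\frac12$. Symmetry and Lemma 2.1 give, respectively,

$$\mathbf E[X+Y\mid X\ge Y]=2\mu\qquad\text{and}\qquad \mathbf E[X-Y\mid X\ge Y]\le\mu .$$

Subtracting shows that the average price in a sale is at least $\mu/2$. The bidder therefore pays at least $\mu/4$ in expectation.

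### 3.3 General Downward-Closed Environments

#### Statement of Main Result.

**Theorem 3.2 (Single Sample Guarantee [4])** *Consider a downward-closed environment with m.h.r. distributions in which each attribute that occurs is shared by at least $\kappa\ge2$ bidders. The revenue $\mathrm{Rev}$ of the Single Sample mechanism satisfies*

$$\mathbf E[\mathrm{Rev}]\ \ge\ \frac14\cdot\frac{\kappa-1}{\kappa}\cdot\mathbf E[\mathrm{OPT}(E)].$$

An individually rational mechanism cannot collect more than $\mathrm{OPT}(E)$, so the same factor holds against the optimal expected revenue.

#### Proof of Main Result (Theorem 3.2).

**Lemma 3.3 (One Bidder)** *Let $X,Y$ be independent draws from an m.h.r. distribution, let $t\ge0$, and let $p=\max\{t,Y\}$. Then*

$$\mathbf E[p\cdot\mathbf 1_{X\ge p}]\ \ge\ \tfrac14\,\mathbf E[X\cdot\mathbf 1_{\max\{X,Y\}\ge t}]\ \ge\ \tfrac14\,\mathbf E[X\cdot\mathbf 1_{X\ge t}].$$

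PROOF. The second inequality is immediate. For the first, let $B$ be the event $\max\{X,Y\}\ge t$, which we may assume has positive probability. Put $\mu=\mathbf E[X]$ and $\nu=\mathbf E[X\mid B]$. Then $\nu\ge\mu$: once $Y$ is fixed, $B$ either is certain or says that $X\ge t$, and neither condition lowers the mean of $X$.

The event $A=\{X\ge p\}$ of a sale is the part of $B$ on which $X\ge Y$. Exchanging $X$ and $Y$ preserves both $B$ and $X+Y$, and ties have probability zero. Hence $\mathbf{Pr}[A]=\frac12\mathbf{Pr}[B]$ and $\mathbf E[X+Y\mid A]=\mathbf E[X+Y\mid B]=2\nu$. It follows that

$$\begin{aligned}
\mathbf E[X+p\mid A]&\ \ge\ 2\nu &&\text{(since } p\ge Y\text{)},\\
\mathbf E[X-p\mid A]&\ \le\ \mu\ \le\ \nu &&\text{(by Lemma 2.1)}.
\end{aligned}$$

Subtracting gives $\mathbf E[p\mid A]\ge\nu/2$. Multiplying by $\mathbf{Pr}[A]=\frac12\mathbf{Pr}[B]$ gives $\mathbf E[p\cdot\mathbf 1_A]\ge\frac14\mathbf E[X\cdot\mathbf 1_B]$. □

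It remains to sum over the bidders, as in [4].

*Proof of Theorem 3.2:* Fix the reserve bidders, and consider $i\in N$ with reserve bidder $j$. Since $j\notin N$, the threshold $t_i$ is independent of the i.i.d. pair $(v_i,v_j)$. Condition on $t_i$ and apply Lemma 3.3 with $X=v_i$ and $Y=v_j$. It shows that the expected payment of $i$ is at least $\frac14\mathbf E[v_i\cdot\mathbf 1_{i\in P}]$. Summing over $i\in N$ and averaging over the reserve bidders yields

$$\mathbf E[\mathrm{Rev}]\ge\tfrac14\,\mathbf E[\mathrm{OPT}(N)].$$

Now fix the valuations instead, and let $S^*$ attain $\mathrm{OPT}(E)$. The set $S^*\cap N$ is feasible, and each bidder lies in $N$ with probability at least $\frac{\kappa-1}{\kappa}$. So the expectation of $\mathrm{OPT}(N)$ over $N$ is at least $\frac{\kappa-1}{\kappa}\mathrm{OPT}(E)$. Averaging over the valuations finishes the proof. □

**Remark 3.4 (Tightness)** For an exponential distribution and $t=0$, every inequality in the proof of Lemma 3.3 is an equality. This recovers the tight example of [4], a digital goods environment with $\kappa$ i.i.d. exponential bidders.

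## 4. THE REVENUE GUARANTEE BEYOND MONOTONE HAZARD RATES

A distribution on $[0,\infty)$ is *NBUE* if it has a finite mean $\mu$ and satisfies (1). Section 3 used only this property and the absence of ties. Ties turn out to be harmless.

**Theorem 4.1 (NBUE Environments)** *Theorem 3.2 holds for all NBUE valuation distributions, with or without atoms.*

PROOF. Only the single-bidder step changes. Fix the reserve bidders and all valuations other than $X=v_i$ and $Y=v_j$. The set $U$ of values of $X$ for which $i\in P$ is either $[t_i,\infty)$ or $(t_i,\infty)$. Put $p=\max\{t_i,Y\}$ and

$$A=\{X\in U,\ X\ge Y\},\qquad B=\{\max\{X,Y\}\in U\},\qquad T=\mathbf E[X\cdot\mathbf 1_B].$$

Bidder $i$ pays $\mathbf E[p\cdot\mathbf 1_A]$ in expectation and contributes at most $T$ to the expected VCG welfare. As before, $T\ge\mu\,\mathbf{Pr}[B]$.

The event $A$ and its image under the exchange of $X$ and $Y$ cover $B$, so $T\le\mathbf E[(X+Y)\cdot\mathbf 1_A]$. The event $\{X>p\}$ and its image are disjoint subsets of $B$, so $\mathbf{Pr}[X>p]\le\frac12\mathbf{Pr}[B]$. Using $X+Y\le 2p+(X-p)^+$ and (1),

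$$T\ \le\ 2\,\mathbf E[p\cdot\mathbf 1_A]+\mu\,\mathbf{Pr}[X>p]\ \le\ 2\,\mathbf E[p\cdot\mathbf 1_A]+\tfrac12T .$$

Thus $\mathbf E[p\cdot\mathbf 1_A]\ge T/4$, and the rest of the proof of Theorem 3.2 applies. □

**Remark 4.2 (The Class Is Strictly Larger)** Let $X$ be uniform on $\{1,3\}$, so that $\mu=2$. The quantity $\mathbf E[X-r\mid X>r]$ equals $2-r$ for $0\le r<1$ and $3-r$ for $1\le r<3$, so the distribution is NBUE. However, $\bar F(2)=\frac12>\frac14=\bar F(1)^2$. With $H=-\ln\bar F$, the inequality $H(2v)\ge2H(v)$ used in [4] therefore fails at $v=1$.
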